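# Nearly Tight Bounds on Negative Borders and Pattern Verification in Graph Rule Discovery

Claude

*Autonomous unpublished manuscript*

This article studies how many graph patterns must be verified to discover top-$k$ *graph fact checking rules* (GFCs) under a support threshold, with no confidence threshold. For $T$ triple patterns and rules with at most $b$ edges, Lin, Song, Wu, and Pi bound the verifications of their $(1-\frac1e)$ approximation by $O(Tk\min\{b,k\})$. Let $T\ge2$ and $\nu=2+\log_T k$. First, we prove that a subpattern-closed family of $k$ connected patterns has $O(Tk\nu)$ minimal nonmembers, and we construct families with $\Omega(Tk\nu/\log^3\nu)$. Second, we deduce that $O(Tk\min\{b,\nu\})$ verifications suffice whenever covers and marginal gains are antimonotone. For large $k$ and $b\ge\nu$, no algorithm that works for all antimonotone covers can save more than a factor $O(\log^3\nu)$. Third, under dual simulation, with equivalent but nonisomorphic rules counted as distinct, we show that $O(Tk)$ verifications suffice. This is optimal for each fixed $b\ge2$ and all large $k\le T^{b-1}$.

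CCS Concepts: • **Information systems** → **Data mining**; • **Mathematics of computing** → **Extremal graph theory**

Additional Key Words and Phrases: Fact checking, graph pattern mining, negative border, query complexity

## 1 INTRODUCTION

A graph fact checking rule predicts a missing edge of a knowledge graph from a pattern around its two endpoints [6]. Such rules are found by growing patterns one edge at a time. Each candidate is *verified*, that is, matched against the graph to find the training facts it covers. Verification is the step that reads the data, so the number of verifications is a basic measure of cost.

Lin et al. [6] select $k$ rules greedily, and spawn new candidates only from rules already selected. Their Theorem 4.5 charges $O(Tk\min\{b,k\})$ verifications, where $T$ is the number of triple patterns and $b$ bounds the number of edges of a rule. The factor $\min\{b,k\}$ counts the nodes at which an edge can be attached. They also postpone any candidate that contains a verified but unselected pattern, although their bound takes no credit for this. The following example shows that the saving depends on what has been selected.

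*Example 1.* Suppose there is one node label and there are $T$ edge labels.

(1) Let the selected patterns be the $k$ prefixes of a directed path whose edges all have the same label. There are $\Theta(Tk^2)$ ways to attach a leaf to one of them. However, a leaf with a new label at an inner node creates a shorter unselected path. Such a candidate can wait.

(2) Let the selected patterns be all those with at most $m$ edges. Now no candidate with $m+1$ edges can wait. For suitable $m$, these candidates outnumber the selected patterns by much more than a factor $T$. On the other hand, $k$ is at least exponential in $m$.

The patterns that cannot wait form the *negative border* of the selection [9]. The example suggests that a large border requires a selection that is exponentially large compared with its patterns. Is this always so, and how far can the factor $\min\{b,k\}$ be reduced?

**Contributions.** Throughout, $T\ge2$, logarithms are binary unless a base is shown, and
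$$\nu=2+\log_T k .$$
The algorithmic results count verifications and concern discovery under a support threshold only.

*A near-linear bound on the border.* Every subpattern-closed family of $k$ patterns has a border of size $O(Tk\nu)$, however large, cyclic, or symmetric its members are (Section 3). The bound also holds for the unanchored connected patterns of frequent subgraph mining. For anchored patterns we construct borders of size $\Omega(Tk\nu/\log^3\nu)$. For fixed $T$, the largest border therefore has size $k(\log k)^{1-o(1)}$.

*Discovery with fewer verifications.* If covers and marginal gains are antimonotone, exact greedy selection needs $O(Tk\min\{b,\nu\})$ verifications (Section 4). Thus the $k$ inside the minimum drops to its logarithm. Under the dual simulation used in [6], $48Tk$ verifications suffice. This second bound uses the fact that the problem of [6] treats equivalent but nonisomorphic rules as distinct.

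*Lower bounds.* For large $k$ and $b\ge\nu$, an algorithm that works for all antimonotone covers needs $\Omega(Tk\nu/\log^3\nu)$ verifications. Under dual simulation, $\Omega(Tk)$ are needed for each fixed $b\ge2$ and all large $k\le T^{b-1}$. Both bounds hold for randomized algorithms that access the graph through verification, whatever their approximation ratio (Section 5).

**Related work.** Three lines of work are closest to ours.

*Borders.* Mannila and Toivonen [9] introduced borders. They showed that levelwise search evaluates exactly the interesting patterns and their negative border, and that the border is an obstacle for any query algorithm. General bounds multiply the number of interesting patterns by the largest number of immediate extensions [4, 9]. For itemsets this factor is the number of items, and Geerts et al. [3] obtained exact bounds from the Kruskal–Katona theorem. For graphs the factor grows quadratically with the pattern size. The itemset bounds do not apply directly, because graph patterns must stay connected and are identified up to isomorphism.

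*Subgraph mining.* FSG [5] mines connected subgraphs level by level. gSpan [11] extends a pattern only along the rightmost path of a depth-first search, which gives $O(Tk\min\{b,k\})$ candidates for $k$ frequent patterns. We know of no better earlier bound on the border of connected graph patterns. Our proof borrows the rightmost path, but uses it only to initialize a potential function.

*Graph rules.* Association rules with graph patterns [2] use subgraph isomorphism, whereas GFCs use a variant of dual simulation [8]. Duplicating a pattern edge does not change its matches under dual simulation, a fact that underlies pattern minimization [1, 8]. We use it to pay for verifications.

## 2 RULE DISCOVERY WITH PATTERN VERIFICATION

**Patterns.** Fix $T$ *types* (triple patterns), each consisting of a source label, an edge label, and a target label. A *pattern* is a labeled directed graph with two anchors $u_x$ and $u_y$ of fixed labels. Each edge has one of the $T$ types. There are no self-loops, and each ordered pair of nodes carries at most one edge. Every node is connected to an anchor when directions are ignored.

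Patterns are identified up to isomorphisms that preserve labels and fix both anchors. We write $P_0$ for the edgeless pattern, and $Q\preceq P$ if $Q$ is a subpattern of $P$. A *leaf* is a nonanchor node of degree one. If $Q\preceq P$ and $P$ has one more edge, then $Q$ is a *parent* of $P$ and $P$ is a *child* of $Q$. A child arises by adding either a leaf or a *chord*, which is an edge between existing nodes.

**Ideals and borders.** An *ideal* is a finite nonempty set $\mathcal F$ of patterns that is closed under subpatterns. Its *border* $\partial\mathcal F$ consists of the patterns outside $\mathcal F$ whose proper subpatterns all lie in $\mathcal F$. Those with at most $b$ edges form $\partial_b\mathcal F$.

**Covers.** Each pattern $P$ has a *cover* $P(\Gamma)$, a subset of the training facts $\Gamma=\Gamma^+\cup\Gamma^-$. Its *support* is the fraction of the true facts $\Gamma^+$ that it covers.

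In [6], covers are computed by *dual simulation* in a graph $G$. This is a relation $R$ between pattern nodes and nodes of $G$ with similar labels. For each $(u,v)\in R$ and each pattern edge joining $u$ to some $u'$, the graph must have an edge of the same direction and a similar label that joins $v$ to some $v'$ with $(u',v')\in R$. The pattern covers $\langle v_x,r,v_y\rangle$ if some such $R$ contains $(u_x,v_x)$ and $(u_y,v_y)$.

**Problem statement.** Fix the target relation $r$. A *rule* is a pattern with between $1$ and $b$ edges and no $r$-edge from $u_x$ to $u_y$. It is *feasible* if its support is at least $\sigma$. The task is to choose $k$ feasible rules that maximize a score $f$, or all feasible rules if there are fewer than $k$. Write $\mathsf{mg}(P,\mathcal S)=f(\mathcal S\cup\{P\})-f(\mathcal S)$. We assume the following.

- **(A1)** If $Q\preceq P$, then $P(\Gamma)\subseteq Q(\Gamma)$.
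- **(A2)** The score is monotone and submodular, $f(\emptyset)=0$, and $f(\mathcal S)$ is computed from the multiset of covers of the rules in $\mathcal S$.
- **(A3)** If $Q\preceq P$ are rules outside $\mathcal S$, then $\mathsf{mg}(P,\mathcal S)\le\mathsf{mg}(Q,\mathcal S)$.

These are the properties on which the analysis of GFC_spawn rests [6, Lemmas 3.1, 4.2, and 4.6]. Under (A2), adding a feasible rule of maximum marginal gain $k$ times gives a $(1-\frac1e)$ approximation [10]. We call this *exact greedy selection*.

**Cost model.** An algorithm learns about the data only by *verifications*. Each one names a pattern with at most $b$ edges and returns its cover.

*Remarks.* The problem in [6] also has a confidence threshold. We set it to zero, since (A1)–(A3) give no control over it. The remaining work of our algorithms is polynomial in $k$ and $T$, apart from evaluations of $f$ and isomorphism tests between patterns. We do not count this work.

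## 3 BOUNDING THE NEGATIVE BORDER

**Theorem 3.1.** *Every ideal $\mathcal F$ with at most $k$ members satisfies $|\partial_b\mathcal F|\le96\,Tk\min\{b,\nu\}$ for all $b\ge1$. In particular, $|\partial\mathcal F|\le96\,Tk\nu$.*

We show that every set of border patterns of one size has a parent with few children in that set. Removing such parents one at a time gives the theorem. The parent is built node by node, first by depth-first search and then by always adding the leaf that leaves the fewest continuations.

### 3.1 Slots and Forests

Let $\mathcal B$ be a nonempty set of patterns, each with $n$ nodes and $m\ge1$ edges. Let $\mathcal D$ be the ideal of all subpatterns of members of $\mathcal B$, and let $K=|\mathcal D|$. Since $\mathcal D$ has patterns with $2,3,\dots,n$ nodes, we have $n\le K+1$.

Fix $W\in\mathcal D$ with named nodes.

- A *slot* $x$ of $W$ specifies a node, a type, and a direction for attaching a new leaf. The result is written $W+x$. Each node has at most $2T$ slots.
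- A slot is *open* if $W+x\in\mathcal D$. Let $u(W)$ be the number of open slots.
- A *forest over $W$* is a member of $\mathcal D$ obtained from $W$ by attaching leaves repeatedly, zero or more times. Two forests are identified only if an isomorphism between them fixes every node of $W$. Let $N(W)\ge1$ be their number.
- A *branch* of a forest is a tree of new nodes together with the single edge that joins it to $W$.
- $W$ is *saturated* if no chord can be added to it within $\mathcal D$.

Since $\mathcal D$ is an ideal, a slot that is not open never becomes open as $W$ grows. Hence a new leaf increases $u$ by at most $2T$, and a new chord does not increase $u$. A new chord does not increase $N$ either, because deleting it maps the new forests injectively to the old ones.

**Lemma 3.2 [A Rare Slot].** *If $u(W)>0$, then some open slot $x$ satisfies $N(W+x)\le N(W)\log N(W)/u(W)$.*

*Proof.* Say that two branches have the same *kind* if they hang from the same node and are isomorphic with that node fixed. Choosing an open slot $x$ and a forest over $W+x$ is the same as choosing a forest $Y$ over $W$ and one kind of branch in $Y$. Thus
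$$\sum_{x\text{ open}}N(W+x)=\sum_Y c(Y),$$
where $c(Y)$ is the number of kinds in $Y$. Keeping either one branch or none of each kind gives $2^{c(Y)}$ distinct forests over $W$. So $c(Y)\le\log N(W)$, and the lemma follows by averaging. □

A *growth sequence* $W_2\subset W_3\subset\dots\subset W_n$ is built as follows. Obtain $W_2$ by adding chords to $P_0$ until it is saturated. Obtain $W_{i+1}$ by choosing an open slot $x$ of $W_i$ and saturating $W_i+x$. Thus $W_i$ has $i$ nodes.

An open slot exists whenever $i<n$. Indeed, $W_i$ embeds in a member of $\mathcal B$, and by connectivity some edge of that member leaves the node set of the image. Also $W_n\in\mathcal B$, since it is saturated and spans a member of $\mathcal B$.

Call a step *depth-first* if it uses a slot at the most recently created node that has an open slot. The anchors count as the oldest nodes.

**Lemma 3.3 [Few Forests After Depth-First Steps].** *If $W_i$ is reached by depth-first steps only, then $N(W_i)\le2K^2$.*

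*Proof.* The edges added at slots form two trees rooted at the anchors. Let $\pi$ be the path in these trees from an anchor to the newest node. We claim that every nonanchor node with an open slot lies on $\pi$.

The claim holds initially. Suppose that a step is taken at node $a$. No node newer than $a$ has an open slot. If $a$ is an anchor, only the new leaf needs to be considered. Otherwise $a$ lies on $\pi$, and every older nonanchor node with an open slot precedes $a$ on $\pi$. These nodes lie on the new path, so the claim is preserved.

A forest over $W_i$ therefore has branches only at the anchors and on $\pi$. Keep the anchors, $\pi$, and the branches, and mark the last node of $\pi$. The result is an acyclic member of $\mathcal D$ with one marked node. An isomorphism that preserves the anchors and the mark fixes $\pi$ pointwise, so this marked pattern determines the forest. There are at most $Kn\le2K^2$ marked patterns. □

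### 3.2 Finding a Parent With Few Children

**Lemma 3.4 [A Light Parent].** *Let $L=\log(2K^2)$. Some pattern $Q$ has at least one and at most*
$$\min\Big\{2T(n-1),\ 6T+\frac{8TL}{\log(2T)}\Big\}$$
*children in $\mathcal B$.*

*Proof.* If $n=2$, every parent has at most $2T$ children in $\mathcal B$. Assume $n\ge3$.

(1) *Children are bounded by slots.* Take any growth sequence, and let $Q$ be the pattern just before the last edge of $W_n$ is added. It has the child $W_n\in\mathcal B$. We show that it has at most $u(W_{n-1})$ children in $\mathcal B$.

If the last edge creates a leaf, then $Q=W_{n-1}$. Each child in $\mathcal B$ has one more node, so it equals $Q+x$ for an open slot $x$.

Otherwise $Q$ has $n$ nodes, namely those of $W_{n-1}$ and a node $z$. Each child in $\mathcal B$ is $Q$ plus a chord $e$. This chord must meet $z$, because $W_{n-1}$ is saturated. Then $W_{n-1}$ together with $z$ and $e$ is a subpattern of the child, so $e$ defines an open slot of $W_{n-1}$. Distinct chords define distinct slots.

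Since $u(W_{n-1})\le2T(n-1)$, the first bound follows.

(2) *A sequence with few slots.* Put
$$q=\sqrt{2T},\qquad j=\Big\lfloor\frac{2L}{\log(2T)}\Big\rfloor+1,\qquad i_0=\max\{2,\ n-1-j\}.$$
Then $q^j>2^L$. Take depth-first steps up to $W_{i_0}$, and afterwards use the slot given by Lemma 3.2.

If $i_0=2$, then $u(W_2)\le4T$ and at most $j$ steps lead to $W_{n-1}$. So $u(W_{n-1})\le4T+2Tj$.

Otherwise exactly $j$ steps lead from $W_{i_0}$ to $W_{n-1}$, and $N(W_{i_0})\le2^L$ by Lemma 3.3. Suppose that $u(W_i)>qL$ before each of these steps. By Lemma 3.2 and induction, each step divides $N$ by at least $q$. This gives $N(W_{n-1})\le2^L/q^j<1$, a contradiction. Hence $u(W_i)\le qL$ before some step, and $u(W_{n-1})\le qL+2Tj$.

Finally, $\log(2T)\le2\sqrt{2T}$ gives $qL\le4TL/\log(2T)$. Also $2Tj\le2T+4TL/\log(2T)$. The second bound follows in both cases. □

*Proof of Theorem 3.1.* A member of $\mathcal F$ has fewer than $k$ edges, since it has subpatterns of every smaller size. It therefore has at most $k+1$ nodes and at most $T(k+1)(k+2)$ children. Hence $|\mathcal F\cup\partial\mathcal F|\le7Tk^3$.

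For any set $\mathcal B\subseteq\partial_b\mathcal F$ as in Section 3.1, this gives $L\le5+2\log(2T)+6\log k$. As $T\ge2$, we get $L/\log(2T)\le6\nu-7$. Also $n-1\le b+1\le2b$. The bound of Lemma 3.4 is thus at most $48T\min\{b,\nu\}$.

Partition $\partial_b\mathcal F$ into classes by the numbers of nodes and edges. In each class, apply Lemma 3.4 to the remaining patterns, remove the children of the resulting $Q$, and repeat until the class is empty. Each such $Q$ lies in $\mathcal F$ and is used at most once per class. It has children in at most two classes. So there are at most $2k$ removals in total. □

The anchors are not essential to the argument.

**Corollary 3.5 [Frequent Subgraph Mining].** *Let $\mathcal F$ be a set of $k$ connected labeled simple graphs over $T$ edge types, directed or undirected, taken up to isomorphism and closed under connected subgraphs. Then $\mathcal F$ has $O(Tk\nu)$ minimal connected nonmembers with at least one edge.*

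*Proof.* Start growth sequences at a single node $W_1$, and use $i_0=\max\{1,n-1-j\}$. In Lemma 3.3, mark both ends of $\pi$. Now $n\le K$, so $N(W_i)\le Kn^2\le K^3$. The rest of the proof applies with $L=3\log K$. □

Consequently, a levelwise miner that finds $k$ frequent connected subgraphs evaluates $O(Tk\nu)$ candidates, under any antimonotone support measure.

### 3.3 Ideals With Large Borders

The factor $\nu$ cannot be removed.

**Theorem 3.6.** *Let $k\ge3$, and let the types have one node label and $T$ edge labels. There is an ideal with at most $k$ members whose border contains $\Omega(Tk\nu/\log^3\nu)$ patterns, each with at most $\nu$ edges and with $u_y$ isolated. The implied constant is absolute.*

A *body* is a connected rooted graph over these types, taken up to root-preserving isomorphism. Let $g(m)$ count the bodies with at most $m$ edges. Then $g(0)=1$ and $g(1)=1+2T$, and directed paths give $g(m)\ge T^m$. A body with at most $i$ edges has at most $T(i+1)(i+2)$ one-edge extensions. So $g(i+1)\le T(i+2)^2g(i)$, and
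$$g(m)\le\big(T(m+1)^2\big)^m. \tag{1}$$
The next estimate is the easy half of the classical count of graphs by edges [7].

**Lemma 3.7 [A Level of Fast Growth].** *For every $M$ larger than an absolute constant, some $m<M$ satisfies*
$$g(m+1)-g(m)\ge\frac{TM}{32\log^2M}\,g(m).$$

*Proof.* Let $n=\lfloor M/\log M\rfloor$, so that $M^n\le2^M$. Take a directed path with $n$ edges from the root. Add edges on $M-n$ of the other $n^2$ ordered pairs, and label all $M$ edges freely. Each body arises at most $n!\le2^M$ times. Thus
$$g(M)\ge\frac{T^M}{2^M}\binom{n^2}{M-n}\ge\frac{T^M}{2^M}\Big(\frac{n^2}{M}\Big)^{M-n}\ge\Big(\frac{Tn^2}{4M}\Big)^M\ge\rho^M,$$
where $\rho=TM/(16\log^2M)$. As $g(0)=1$, some $m<M$ has $g(m+1)\ge\rho\,g(m)$. For large $M$ we have $\rho-1\ge\rho/2$. □

*Proof of Theorem 3.6.* (1) *Choosing a level.* We find $m$ with
$$g(m)\le k/3,\qquad g(m+1)-g(m)=\Omega(T\nu/\log^3\nu)\cdot g(m). \tag{2}$$
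If $\nu$ is below an absolute constant, $m=0$ works. Otherwise apply Lemma 3.7 with $M=\lfloor\nu/(6\log\nu)\rfloor$. This gives the second condition. For the first, $TM^2\le T^{3\log\nu}$ and (1) give
$$g(m)\le g(M-1)\le T^{\nu/2-3}=\sqrt k/T^2\le k/3.$$

(2) *Scaling to size $k$.* Put $s=\lfloor k/(3g(m))\rfloor\ge k/(6g(m))$ and $\ell=\lceil\log_Ts\rceil$. Take the lexicographically first $s$ words of length $\ell$ over the edge labels. For such a word $w$ and a body $Z$, let $wZ$ be the directed path from $u_x$ that spells $w$, with $Z$ rooted at its end and $u_y$ isolated. Distinct pairs $(w,Z)$ give distinct patterns.

Let $\mathcal F$ contain every $wZ$ in which $Z$ has at most $m$ edges, and every path that spells a proper prefix of a chosen word. This is an ideal. There are $\sum_{i=1}^{\ell}\lceil s/T^i\rceil\le s+\ell\le2s$ proper prefixes, so $|\mathcal F|\le s(g(m)+2)\le k$.

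Every $wZ$ in which $Z$ has $m+1$ edges lies in $\partial\mathcal F$. By (2), there are $\Omega(Tk\nu/\log^3\nu)$ of these. Since $s\le k/T^m$, each has $\ell+m+1\le\nu$ edges. □

## 4 COMPUTING TOP-*K* GFCS WITH FEWER VERIFICATIONS

### 4.1 Border-Based Rule Discovery

**Theorem 4.1.** *Under (A1)–(A3), exact greedy selection can be performed with $O(Tk\min\{b,\nu\})$ verifications.*

**Algorithm.** We apply the lazy verification of [6] in full. Let $\mathcal S$ be the selected rules and $\mathcal F=\mathcal S\cup\{P_0\}$. In each round, verify the rules of $\partial_b\mathcal F$ that are not yet verified. Then add a feasible rule of $\partial_b\mathcal F$ with maximum marginal gain. Stop when $|\mathcal S|=k$ or no such rule exists.

**Analysis.** The set $\mathcal F$ remains an ideal. Every feasible rule outside $\mathcal S$ has a subpattern in $\partial_b\mathcal F$. That subpattern is feasible by (A1), and its marginal gain is at least as large by (A3). So each choice is an exact greedy choice.

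A border pattern stays in the border until it is selected. All verified rules therefore lie in $\mathcal F\cup\partial_b\mathcal F$ for the final $\mathcal F$, which has at most $k+1$ members. Theorem 4.1 now follows from Theorem 3.1. □

### 4.2 Discovering GFCs With Padding

Under dual simulation, some covers are known without verification.

**Theorem 4.2.** *Under dual simulation with any label similarity, and under (A2) and (A3), exact greedy selection can be performed with at most $48Tk$ verifications, for every $b$.*

A *padding* of $Q$ at a node $a$ copies an edge at $a$. It adds a leaf at $a$ with the same direction, edge label, and far-end label as that edge. A leaf is *redundant* if its neighbor has another edge that agrees with it in these three respects. A pattern with no redundant leaf is *irredundant*.

**Lemma 4.3 [Padding Preserves Covers].** *A padding of $Q$ has the same cover as $Q$.*

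*Proof.* A dual simulation of the padding restricts to one of $Q$. Conversely, let the new leaf $c'$ copy the neighbor $c$ of $a$, and let $R$ be a dual simulation of $Q$. Add $(c',v)$ for each $(c,v)\in R$. At both of its ends, the new edge is witnessed by the same graph edges as the copied edge. □

We next restrict which children are spawned. A nonanchor node is *outer* if deleting it leaves a pattern. If $Q$ has a nonanchor node, then it has an outer node, namely any leaf of a spanning forest rooted at the anchors. Let $M(Q)$ be the set of outer nodes that have minimum degree among the outer nodes. If $Q$ has only anchors, let $M(Q)=\{u_x\}$.

A child of $Q$ is *principal* if it adds a leaf, or if $|M(Q)|\le2$ and it adds a chord that meets $M(Q)$. Let $\omega(Q)$ be the number of orbits of nodes under the automorphisms of $Q$.

**Lemma 4.4 [Principal Children].** *Every pattern $P\ne P_0$ is a principal child of some pattern. Every pattern $Q$ has at most $6T\omega(Q)$ principal children.*

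*Proof.* If $P$ has only anchors, delete any edge. Otherwise take $v\in M(P)$, of degree $d$. If $d=1$, delete $v$. If $d\ge2$, delete an edge $e$ at $v$ to obtain $Q$.

In the last case $Q$ is a pattern, and $v$ is an outer node of $Q$ of degree $d-1$. Every outer node of $Q$ is outer in $P$, so those not on $e$ have degree at least $d$, and the other end of $e$, if outer, has degree at least $d-1$. Hence $M(Q)$ contains $v$ and is contained in the two ends of $e$.

For the count, leaves give at most $2T\omega(Q)$ children. Since $M(Q)$ is invariant under automorphisms, the other end of a principal chord may be taken to be an orbit representative. Chords thus give at most $4T\omega(Q)$ children. □

**Algorithm.** Call $Q\in\mathcal S\cup\{P_0\}$ *exhausted* if it has fewer than $b$ edges and all its paddings are in $\mathcal S$. In particular, $P_0$ is exhausted. Each round has three steps.

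1. Make every padding of a member of $\mathcal S$ a candidate, if it has at most $b$ edges. It inherits its cover by Lemma 4.3.
2. Make every irredundant rule that is a principal child of an exhausted pattern a candidate. Verify it if this has not been done.
3. Add to $\mathcal S$ an unselected feasible candidate of maximum marginal gain. Stop if none exists or $|\mathcal S|=k$.

**Optimality.** We show that for every feasible rule $P\notin\mathcal S$, some unselected feasible candidate has gain at least $\mathsf{mg}(P,\mathcal S)$. We use induction on the number of edges. If $P$ has a redundant leaf, let $Q$ be $P$ without it. Otherwise let $P$ be a principal child of $Q$.

- If $Q\notin\mathcal S\cup\{P_0\}$, then $Q$ is a feasible rule. Apply (A3) and the induction hypothesis.
- If $Q\in\mathcal S\cup\{P_0\}$, and $P$ has a redundant leaf or $Q$ is exhausted, then $P$ is itself a candidate.
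- Otherwise $P$ is irredundant, $Q\in\mathcal S$, and $Q$ has a padding $Q^+\notin\mathcal S$. This padding is a feasible candidate different from $P$. The set $\mathcal S'=(\mathcal S\setminus\{Q\})\cup\{Q^+\}$ has the same covers as $\mathcal S$. By (A2) and (A3),
$$\mathsf{mg}(P,\mathcal S)=\mathsf{mg}(P,\mathcal S')\le\mathsf{mg}(Q,\mathcal S')=\mathsf{mg}(Q^+,\mathcal S).$$

**Cost.** At termination, let $\mathcal Q$ be the set of exhausted patterns that have an irredundant child. A redundant leaf stays redundant unless the added edge meets it. So each $Q\in\mathcal Q$ has at most two redundant leaves. A padding of $Q$ has at most four: these two, the new leaf, and the node it copies.

For each $Q\in\mathcal Q$ and each orbit of nonanchor nodes, choose a padding at a node of that orbit, and mark the new leaf. The marked pattern determines both $Q$ and the orbit. It is a member of $\mathcal S$ with one of at most four redundant leaves marked. Therefore
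$$\sum_{Q\in\mathcal Q}(\omega(Q)-2)\le4k.$$
As $|\mathcal Q|\le k+1$, Lemma 4.4 bounds the verifications by $6T(6k+2)\le48Tk$. This proves Theorem 4.2. □

## 5 LOWER BOUNDS FOR RULE DISCOVERY

Fix $\alpha\in(0,1]$. Call a randomized algorithm *$\alpha$-successful* if it returns at most $k$ rules and, whenever $k$ feasible rules exist, at least $\alpha k$ of those returned are feasible with probability at least $\frac12$. Every algorithm for the discovery problem is $1$-successful, whatever its approximation ratio.

**Theorem 5.1.** *The following worst-case bounds hold for suitable sets of $T$ types.*

1. *Let $k\ge k_0(\alpha)$ and $b\ge\nu$. An algorithm that is $\alpha$-successful for all covers satisfying (A1) makes $\Omega_\alpha(Tk\nu/\log^3\nu)$ verifications.*
2. *Fix $b\ge2$, and let $k_0(\alpha,b)\le k\le T^{b-1}$. An algorithm that is $\alpha$-successful under dual simulation with label equality makes $\Omega_{\alpha,b}(Tk)$ verifications.*

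Both parts hide the feasible rules in a large set of candidates, in the spirit of [9].

**Lemma 5.2 [Hidden Rules].** *Let $\mathcal A$ be a set of at least $8k/\alpha$ rules. Suppose that each $k$-subset $\mathcal H\subseteq\mathcal A$ has an instance such that*

- *(a) covers of patterns outside $\mathcal A$ do not depend on $\mathcal H$, and at most $\alpha k/2$ rules outside $\mathcal A$ are feasible; and*
- *(b) the cover of each $P\in\mathcal A$ depends only on whether $P\in\mathcal H$, and $P$ is feasible exactly when $P\in\mathcal H$.*

*Then every $\alpha$-successful algorithm makes at least $\alpha|\mathcal A|/8$ verifications in the worst case.*

*Proof.* Suppose it makes at most $h$ verifications. Choose $\mathcal H$ uniformly, and treat the returned rules as up to $k$ further verifications. We may assume that $h+k\le|\mathcal A|$, and that exactly $h+k$ distinct members of $\mathcal A$ are examined.

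Given the answers so far, the rest of $\mathcal H$ is uniform among the unexamined members. So the expected number of examined members of $\mathcal H$ is $(h+k)k/|\mathcal A|$. By (a), this number is at least $\alpha k/2$ with probability at least $\frac12$. Hence $h+k\ge\alpha|\mathcal A|/4$, and $k\le\alpha|\mathcal A|/8$ gives the claim. □

*Proof of Theorem 5.1.* (1) Apply Theorem 3.6 with $k'=\lfloor\alpha k/2\rfloor$. It gives an ideal $\mathcal F$ and a set $\mathcal A\subseteq\partial\mathcal F$ of rules. For large $k$ we have $k'\ge\max\{\alpha k/4,\sqrt k\}$, so $\nu/2\le2+\log_Tk'\le\nu$. Thus $|\mathcal A|=\Omega_\alpha(Tk\nu/\log^3\nu)$. Since $T^{\nu-2}=k$, either $T$ or $\nu$ is large, and so $|\mathcal A|\ge8k/\alpha$.

Let a pattern cover every fact if it lies in $\mathcal F\cup\mathcal H$, and no fact otherwise. Take $\sigma=1$. As $\mathcal F\cup\mathcal H$ is an ideal, (A1) holds. Now apply Lemma 5.2.

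(2) Since $k\le T^{b-1}$ is large, so is $T$. Put $t=\lfloor(T-1)/b\rfloor\ge T/(2b)$. Use node labels $0,\dots,b$ and $y$, with $u_x$ labeled $0$ and $u_y$ labeled $y$. The types are $(0,r,y)$ and $(i-1,e,i)$ for $1\le i\le b$ and $1\le e\le t$. Any remaining types use fresh labels.

Let $c_b$ bound the number of patterns with at most $b$ edges over any $b$ types. Put
$$\varepsilon=\min\{\alpha/(2c_b),\ (2b)^{1-b}\},\qquad s=\lfloor\varepsilon k\rfloor\le t^{b-1}.$$
Choose $s$ distinct words in $\{1,\dots,t\}^{b-1}$. For each chosen word $w$, the graph has a separate directed path with node labels $0,\dots,b-1$ that spells $w$. A true fact joins its first node to a private node labeled $y$. Add an isolated edge of each type, so that all $T$ types occur, and set $\sigma=1/s$.

Let $\mathcal A$ consist of the $st$ path rules from $u_x$ that spell $we$, for a chosen word $w$ and a letter $e$. For each $we\in\mathcal H$, attach to the end of the path of $w$ an edge labeled $e$ to a new node labeled $b$.

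A pattern with at most $b$ edges that contains the label $b$ must be a path from $u_x$ through the labels $0,\dots,b$. It covers the fact of $w$ if it spells some $we\in\mathcal H$, and covers nothing otherwise. The covers of all other patterns do not depend on $\mathcal H$. If one of these covers the fact of $w$, it uses only the $b-1$ types of that path and $(0,r,y)$. So at most $c_bs\le\alpha k/2$ of them are feasible.

Finally, $|\mathcal A|=st=\Omega_{\alpha,b}(Tk)$, which is at least $8k/\alpha$ for large $T$. Lemma 5.2 applies. □

*Remarks.* Part (1) also applies to subgraph isomorphism when a verification reveals only whether the support threshold is met. Take a database whose anchored graphs are the members of $\mathcal F\cup\mathcal H$, and require a match in one graph. By Theorem 4.2, part (1) cannot hold under dual simulation.

## 6 CONCLUSION

We have determined the largest border of an ideal of $k$ graph patterns to within a factor $O(\log^3\nu)$, where $\nu=2+\log_Tk$. For discovery under a support threshold, antimonotonicity alone reduces the factor $\min\{b,k\}$ of [6] to $\min\{b,\nu\}$. For large $k$ and $b\ge\nu$, it cannot reduce the factor below order $\nu/\log^3\nu$. Dual simulation removes the factor when equivalent rules count as distinct, and the remaining $O(Tk)$ bound cannot be improved in general.

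Two questions remain open. One is to close the gap of $\log^3\nu$ between Theorems 3.1 and 3.6. The other is to find the verification cost under dual simulation when the $k$ rules must be pairwise inequivalent.
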